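# Reference Saturation: Sharp Low-Temperature Limits of MMD Reference Layers in Contrastive Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

GraphVec represents a graph by its MMD distances to $R$ learnable reference distributions at each of $L$ layers, appends a $D$-dimensional readout, and trains with a cosine contrastive loss at temperature $\varrho$. We determine how much can be gained by adding references. For every backbone and every $R$, the normalized embeddings have effective rank at most $4L+D$. For fixed $L$ and $D$, with node embeddings and references chosen freely, the largest possible reduction of the loss below that of a constant embedding is $(\kappa+o(1))\sqrt{L/\varrho}$ as $\varrho\to0$, where $\kappa\approx0.3216$ is explicit. Unconstrained vectors achieve a reduction of $1/\varrho$. In the same regime we find the exact dependence on $R$: the optimum saturates at about $0.372/\sqrt{L\varrho}$ references per layer. If MMD may be replaced by any metric, the optimal reduction is $(1/4+o(1))/\varrho$, and the Wasserstein distance with $\ell_1$ ground cost attains it in high dimension.

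## 1 Introduction

Graph-level learning requires turning a set of node embeddings into one vector. Pooling does this with a few statistics. Reference layers instead treat the node embeddings as a distribution and record its distances to learnable distributions (Chen et al., 2020; Vincent-Cuaz et al., 2022; Wang and Fan, 2024).

GraphVec (Feng and Fan, 2026) attaches such a module to every layer, concatenates the distances with a pooled readout, and feeds the result directly into a cosine contrastive loss. The Lipschitz constant in its generalization bound grows only like $\sqrt R$, and the authors therefore suggest taking $R$ relatively large to improve expressiveness.

That argument addresses the cost of more references, but not their benefit. The coordinates of a distance vector are strongly dependent, and it is unclear how far apart such vectors can be in angle. It is also unclear whether adding references is as useful as adding layers, and whether the choice of MMD matters.

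This work answers these questions for the training objective. We call the reduction of the loss below that of a constant embedding the *gain*. Our upper bounds on the gain hold for every backbone. The matching constructions choose node embeddings freely and do not restrict the sizes of graphs, references or datasets. The contributions are the following.

- We prove a non-asymptotic effective rank bound of $4L+D$ for all dissimilarities of negative type, including MMD and squared MMD (Theorem 3.1).
- For fixed $L,D$ and $\varrho\to0$, we find the optimal gain of MMD references with its exact constant and its exact saturation point in $R$ (Theorem 3.2). This is the main result.
- For fixed $L,D$ and $K\to\infty$, we show that the best cosine separation of $K$ graphs has order $L/\ln K$, however many references are used (Corollary 3.3).
- For fixed $L,D$, we show that the optimal gain over all metrics is $(1/4+o(1))/\varrho$ (Theorem 3.4).

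## 2 Related Work

**Reference layers.** OT-GNN (Chen et al., 2020) and template-based GNNs (Vincent-Cuaz et al., 2022) use transport distances to learned templates. GRDL (Wang and Fan, 2024) uses squared MMD with a cross-entropy loss, and proves generalization and correct-classification guarantees. We know of no earlier bound on the contrastive loss attainable by these layers beyond those valid for arbitrary unit vectors.

**Contrastive geometry.** Wang and Isola (2020) relate the contrastive loss to a Gaussian pair energy and find its minimum over all distributions on a sphere. Graf et al. (2021) show that the supervised loss is minimized by a regular simplex when classes are balanced and the dimension suffices. Vock et al. (2026) connect weighted contrastive losses to distance geometry. In these results the embedding is an arbitrary vector, whereas ours must be a vector of distances. The passage from energy to loss in Lemma B.4 is an elementary version of the maximum diversity theorem of Leinster and Meckes (2016).

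**Distance matrices.** A nonzero symmetric distance matrix of negative type has zero trace and one positive eigenvalue, so its nuclear norm is twice its spectral norm (see Jain et al., 2016). Theorem 3.1 is a counterpart for rectangular, row-normalized and concatenated matrices. Its proof uses the conformal centering idea of Hersch (1970). Our transport construction uses the coset identity of Khot and Naor (2006, Lemma 3.6). It also uses random two-valued distance matrices, which Indyk et al. (2019) used as hard instances for low-rank approximation.

## 3 Methodology

### 3.1 Reference-Based Graph Vectorization: Problem Setup

Consider $N$ graphs. At layer $l\in[L]$, graph $i$ has an empirical distribution $\mathbf H_i^{(l)}$ of node embeddings. The layer has at most $R$ references $\mathbf V_b^{(l)}$, which are also empirical distributions. For a dissimilarity $d$, put
$$
\mathbf s_i^{(l)}=-\big(d(\mathbf H_i^{(l)},\mathbf V_b^{(l)})\big)_b,\qquad 
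\mathbf g_i=\mathbf s_i^{(1)}\Vert\cdots\Vert\mathbf s_i^{(L)}\Vert\mathbf z_i,\qquad 
\mathbf u_i=\frac{\mathbf g_i}{\|\mathbf g_i\|}. \tag{1}
$$
Here $\mathbf z_i\in\mathbb R^D$ is an arbitrary readout, $D\ge0$, and we assume $\mathbf g_i\ne0$. GraphVec takes $d=\mathrm{MMD}$, the Hilbert distance between Gaussian kernel means.

Let $\beta=1/\varrho$. Each graph has a nonempty set of positives $C(i)\subseteq[N]\setminus\{i\}$. The loss and the **gain** are
$$
\mathcal L=-\frac1N\sum_{i}\frac1{|C(i)|}\sum_{j\in C(i)}\ln\frac{e^{\beta\langle\mathbf u_i,\mathbf u_j\rangle}}{\sum_{k\ne i}e^{\beta\langle\mathbf u_i,\mathbf u_k\rangle}},\qquad 
\Delta=\ln(N-1)-\mathcal L. \tag{2}
$$
A constant embedding has $\Delta=0$. Both pretraining losses of GraphVec are sums of losses (2), one for each dataset.

The *optimal gain* $\Delta^*$ is the supremum of $\Delta$ over $N$, the positives, the node embeddings, the references and the readouts. For unconstrained unit vectors of unrestricted dimension, the corresponding value is $\beta+O(1)$ (Section 4).

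### 3.2 Effective Rank of Hierarchical Reference Encoding

A dissimilarity has *negative type* if $d(x,y)=\|\Psi(x)-\Psi(y)\|^2$ for some map $\Psi$ into a Hilbert space. By Schoenberg (1938), the $p$-th power of a Hilbert distance has negative type for $0<p\le2$. This covers MMD and squared MMD for every positive definite kernel.

Let $\mathbf U$ have rows $\mathbf u_i$. Its *effective rank* is $\|\mathbf U\|_*^2/\|\mathbf U\|_F^2$, where $\|\cdot\|_*$ is the nuclear norm. Define
$$
I(t)=-\tfrac12\ln(1-t^2),\qquad \kappa^2=\max_{0<t<1}(1-t)I(t).
$$
The maximum is attained at $t_*\approx0.7606$, and $\kappa\approx0.3216$.

**Theorem 3.1 (Effective rank).** *Suppose $d$ has negative type. For every $N$, $R$ and $\beta>0$, every embedding (1) satisfies*
$$
\frac{\|\mathbf U\|_*^2}{\|\mathbf U\|_F^2}\le4L+D,\qquad \Delta\le2\kappa\sqrt{(4L+D)\beta}+2.
$$
*For $L=1$ and $D=0$, the rank bound $4$ is optimal, even for Gaussian MMD.*

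Thus a reference block of any size counts for four free coordinates in the rank bound. In particular, the $j$-th largest eigenvalue of $\mathbf U\mathbf U^\top/N$ is at most $(4L+D)/j^2$.

### 3.3 Optimal Contrastive Gain with MMD References

Let $\alpha_*=(1-t_*)/(2\kappa)\approx0.3722$, and define
$$
\varphi(\sigma)=\min_{0\le t<1}\{\sigma^2(1-t)+I(t)\},\qquad
\Gamma(\alpha)=\begin{cases}\alpha\,\varphi\big(\frac1{2\alpha}\big),&0<\alpha<\alpha_*,\\ \kappa,&\alpha_*\le\alpha\le\infty.\end{cases}
$$
The function $\Gamma$ is continuous, and $\Gamma(\alpha)<\kappa$ for $\alpha<\alpha_*$ (Lemma B.2).

**Theorem 3.2 (Square-root law and saturation).** *Fix $L\ge1$, $D\ge0$ and $p>0$, and let $d=\mathrm{MMD}^p$ with a Gaussian kernel. Suppose $\beta\to\infty$ and*
$$
\frac Rp\sqrt{\frac L\beta}\to\alpha\in(0,\infty].
$$
*Then*
$$
\Delta^*=(\Gamma(\alpha)+o(1))\,p\sqrt{L\beta}.
$$
*The upper bound holds for all positive definite kernels, which may differ between layers. The lower bound holds at any fixed bandwidth, with scalar node embeddings and zero mean readout. It is attained by the supervised loss with $K$ equal classes whenever $\ln K\ge\Gamma(\alpha)p\sqrt{L\beta}$.*

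For GraphVec, $p=1$, and in this asymptotic regime we draw three conclusions.

- References beyond $\alpha_*/\sqrt{L\varrho}$ per layer add nothing to the leading term. Using only a fixed fraction less than one of that number strictly reduces it.
- Layers and references are not interchangeable. Using $L$ saturated layers multiplies the optimum by $\sqrt L$, which no number of references in one layer can do.
- A readout of fixed dimension does not change the leading term.

The proof also gives a statement that involves no loss or temperature.

**Corollary 3.3 (Cosine separation).** *Fix $L,D,p$ and $d$ as in Theorem 3.2. Let $\delta_K$ be the supremum of $\min_{i\ne j}(1-\langle\mathbf u_i,\mathbf u_j\rangle)$ over all embeddings (1) of $K$ graphs, with $R$ unrestricted. As $K\to\infty$,*
$$
\Big(\frac{\kappa^2}4-o(1)\Big)\frac{p^2L}{\ln K}\le\delta_K\le(\kappa^2+o(1))\frac{p^2L}{\ln K}.
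$$

### 3.4 Reference Encoding with General Metrics

The triangle inequality alone imposes a weaker limit, which can also be found exactly.

**Theorem 3.4 (Optimal gain over all metrics).** *Fix $L$ and $D$. Uniformly over all metrics $d$ and all $R$,*
$$
\Delta^*\le(1/4+o(1))\beta\qquad(\beta\to\infty).
$$
*Equality holds for the 1-Wasserstein distance with $\ell_1$ ground cost and $R=\lceil\beta^2\rceil$. With Euclidean ground cost and the same $R$, $\Delta^*\ge(7-4\sqrt3-o(1))\beta$. Both constructions have zero mean readout and use node embeddings whose dimension grows with $\beta$.*

## 4 Examples

**Unconstrained vectors.** Jensen's inequality and Lemma B.4(a) give $\Delta\le\beta+2$ for any unit vectors. Assigning orthogonal vectors to $K\to\infty$ classes gives $\Delta\ge\beta-o(1)$ by Lemma B.4(b). The table compares this with our results for fixed $L,D$ and unrestricted $R$.

| Representation | Optimal gain as $\varrho\to0$ |
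|---|---|
| Unconstrained unit vectors | $1/\varrho$ |
| Distances in the best metric | $1/(4\varrho)$ |
| Squared MMD | $2\kappa\sqrt{L/\varrho}$ |
| MMD | $\kappa\sqrt{L/\varrho}$ |

**One reference per graph.** Take $L=1$, $D=0$ and $N=R$. Let graph $i$ and reference $i$ both be a point mass at vertex $i$ of a regular simplex. Then $\mathbf U$ is proportional to $\mathbf 1\mathbf 1^\top-\mathbf I$, whose singular values are $R-1,1,\ldots,1$. Its effective rank is $4(1-1/R)$.

This configuration is asymptotically extremal for Theorem 3.1, but its cosine separation is only $1/(N-1)$. The construction for Corollary 3.3 achieves order $1/\ln N$ with $O(\ln N)$ references. It places the references at the vertices of a simplex and the graphs at random points of the circumscribed sphere.

## 5 Conclusions

This paper determined how far additional references can improve the contrastive objective of a reference-based graph embedding. At low temperature, MMD references saturate at an explicit threshold, while additional layers or transport distances raise the optimum.

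The results concern the geometry of (1) and the loss (2), and do not bound downstream accuracy. They do not cover a further transformation of (1), such as centering or a projection head. The sharp constants require $\varrho\to0$ with $L,D$ fixed, so they are not predictions for GraphVec's default setting of $\varrho=0.1$ with a wide readout. The constant in Corollary 3.3 is determined only within a factor of four.

## A Notations

We write $h_{ij}=1-\langle\mathbf u_i,\mathbf u_j\rangle=\frac12\|\mathbf u_i-\mathbf u_j\|^2$. For vectors $y=(y_i)$ and a probability vector $P$ on their indices, define the *energy*
$$
\mathcal E_P(y)=\sum_{i,j}P_iP_j\,e^{-\beta\|y_i-y_j\|^2/2}.
$$
Let $\|y\|_{*,P}$ be the nuclear norm of the matrix with rows $\sqrt{P_i}\,y_i$. The inequality $\|XW^\top\|_*\le\|X\|_F\|W\|_F$ gives
$$
y_i(b)=\langle x_i,w_b\rangle\quad\Longrightarrow\quad\|y\|_{*,P}^2\le\Big(\sum_iP_i\|x_i\|^2\Big)\Big(\sum_b\|w_b\|^2\Big). \tag{3}
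$$

## B Proof for Theorem 3.1

### B.1 Main Proof

Fix $P$. Let $F_l^2$ be the $P$-average squared norm of block $l$ of $\mathbf u_i$, where $l=0$ denotes the readout. Then $\sum_{l=0}^LF_l^2=1$.

Apply Lemma B.1 with $p=2$ to the images under $\Psi$ in layer $l$. The rows of that block are $-w_if_i$, where $w_i\ge0$, $\|f_i\|\ge1$ and
$$
f_i(b)=\big\langle(1,\hat x_i),\sqrt{\pi_b}\,(1,-\hat v_b)\big\rangle .
$$
By (3), the block has nuclear norm at most $2(\sum_iP_iw_i^2)^{1/2}\le2F_l$. The readout block has rank at most $D$. Therefore
$$
\|\mathbf u\|_{*,P}\le\sqrt D\,F_0+2\sum_{l=1}^LF_l\le\sqrt{4L+D}.
$$
Taking $P$ uniform gives the rank bound. Since $P$ was arbitrary, Lemmas B.3 and B.4(a) give the bound on $\Delta$. Optimality of the constant $4$ was shown in Section 4. ∎

### B.2 Supporting Lemmas and Their Proofs

**Lemma B.1 (Normal form).** *Let $x_i,v_b$ be finitely many points of a Hilbert space, and let $p>0$. There are numbers $c_i\ge0$, a probability vector $\pi$, and vectors $\hat x_i,\hat v_b$ in a Euclidean unit ball such that $\sum_b\pi_b\hat v_b=0$ and*
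$$
\|x_i-v_b\|^p=c_if_i(b),\qquad f_i(b)=\sqrt{\pi_b}\,(1-\langle\hat x_i,\hat v_b\rangle)^{p/2}.
$$
*Moreover, $1/2\le\|f_i\|^2\le2^p$, and $\|f_i\|\ge1$ if $p\ge1$.*

*Proof.* Work in the finite-dimensional span of the points. If all $v_b$ coincide, take $\pi$ uniform and $\hat x_i=\hat v_b=0$. Otherwise consider
$$
J(m,s)=\sum_b\big(s+\|v_b-m\|^2/s\big)^p,\qquad s>0.
$$
It tends to infinity as $s\to0$ or $s\to\infty$, uniformly in $m$. It is also at least $\sum_b(2\|v_b-m\|)^p$. Hence it has a minimizer. After translating and rescaling all points, we may assume the minimizer is $(0,1)$.

Put $\lambda_b=1+\|v_b\|^2$. Stationarity in $m$ and $s$ gives
$$
\sum_b\lambda_b^{p-1}v_b=0,\qquad\sum_b\lambda_b^{p-1}(\|v_b\|^2-1)=0.
$$
Define the unit vector $\hat x=(2x,\|x\|^2-1)/(1+\|x\|^2)$ for each point $x$, and take $\pi_b\propto\lambda_b^p$. The last display says that $\sum_b\pi_b\hat v_b=0$. The representation follows from
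$$
\|x-v\|^2=\tfrac12(1+\|x\|^2)(1+\|v\|^2)(1-\langle\hat x,\hat v\rangle).
$$
Finally, $\|f_i\|^2=\sum_b\pi_bz_b^p$ for numbers $z_b\in[0,2]$ with $\pi$-mean $1$. For the lower bounds, use Jensen's inequality if $p\ge1$, and $z^p\ge z/2$ if $p<1$. ∎

**Lemma B.2.** *Let $\sigma_*=1/(2\alpha_*)$. Define $\Phi(\sigma)=2\kappa\sigma$ for $0\le\sigma\le\sigma_*$, and $\Phi(\sigma)=\varphi(\sigma)$ for $\sigma>\sigma_*$. Then $\Phi$ is continuous, increasing and concave, and*
$$
\varphi(\sigma)\le\Phi(\sigma)\le2\kappa\sigma.
$$
*Both inequalities are equalities at $\sigma_*$, and the second is strict for $\sigma>\sigma_*$. In particular, $\Gamma(\alpha)=\alpha\Phi(1/(2\alpha))$ for finite $\alpha$.*

*Proof.* If $\sigma\le\kappa$, the choice $t=0$ gives $\varphi(\sigma)\le\kappa\sigma$. If $\sigma>\kappa$, take $1-t=\kappa/\sigma$ and use $I(t)\le\kappa^2/(1-t)$. In both cases $\varphi(\sigma)\le2\kappa\sigma$.

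The derivative of $(1-t)I(t)$ is $t/(1+t)-I(t)$. This function is strictly concave and vanishes at $0$, so $t_*$ is its only positive zero. Since $I(t)<t^2/(2(1-t^2))$, we have $t_*>2/3$.

The minimizer $t$ defining $\varphi(\sigma)$ solves $\sigma^2=I'(t)=t/(1-t^2)$, and increases with $\sigma$. Consequently,
$$
\varphi'(\sigma)=2\sigma(1-t)=2\sqrt{t(1-t)/(1+t)}.
$$
This is positive, and is strictly decreasing once $t>\sqrt2-1$.

From $(1-t_*)I'(t_*)=I(t_*)$ and $\sigma_*=\kappa/(1-t_*)$ we get $\sigma_*^2=I'(t_*)$. So $t_*$ is the minimizer at $\sigma_*$, which gives $\varphi(\sigma_*)=2\kappa\sigma_*$ and $\varphi'(\sigma_*)=2\kappa$. As $t_*>\sqrt2-1$, the function $\varphi$ is strictly concave beyond $\sigma_*$. All claims follow. ∎

**Lemma B.3 (Energy and singular values).** *For vectors $y_i\in\mathbb R^r$ and every $P$,*
$$
-\ln\mathcal E_P(y)\le r\,\Phi\big(\sqrt\beta\,\|y\|_{*,P}/r\big)\le2\kappa\sqrt\beta\,\|y\|_{*,P}.
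$$

*Proof.* Let $Y=\sqrt\beta\,y_i$ with $i\sim P$. Rotate so that $\mathbb EYY^\top=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_r^2)$. Then $\sum_m\sigma_m=\sqrt\beta\|y\|_{*,P}$. The standard monomial expansion of the Gaussian kernel gives, in multi-index notation,
$$
\mathcal E_P(y)=\sum_{n\in\mathbb N_0^r}\Big(\mathbb E\,e^{-\|Y\|^2/2}\frac{Y^n}{\sqrt{n!}}\Big)^2 .
$$
For $t_1,\ldots,t_r\in[0,1)$, write $\exp(\frac12\sum_mt_mY_m^2)=\sum_nc_nY^n/\sqrt{n!}$. The coefficients satisfy
$$
\sum_nc_n^2=\prod_m\sum_{j\ge0}\binom{2j}{j}\Big(\frac{t_m^2}4\Big)^j=\prod_m(1-t_m^2)^{-1/2}=e^{\sum_mI(t_m)}.
$$
Cauchy–Schwarz followed by Jensen's inequality yields
$$
\mathcal E_P(y)\,e^{\sum_mI(t_m)}\ge\Big(\mathbb E\,e^{-\frac12\sum_m(1-t_m)Y_m^2}\Big)^2\ge e^{-\sum_m(1-t_m)\sigma_m^2}.
$$
Optimizing each $t_m$ gives $-\ln\mathcal E_P(y)\le\sum_m\varphi(\sigma_m)$. Now use Lemma B.2 and the concavity of $\Phi$. ∎

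**Lemma B.4 (Energy and gain).**

*(a) If $\mathcal E_P(\mathbf u)\ge e^{-B}$ for every $P$, then $\Delta\le B+2$ for any choice of positives.*

*(b) Suppose $K$ unit vectors have energy $E$ under the uniform distribution. Form $K$ classes, each consisting of $n\ge2$ copies of one vector. Then the supervised loss has $\Delta\ge-\ln E$.*

*Proof.* Put $E_i=N^{-1}\sum_je^{-\beta h_{ij}}$ and $A_i=\exp\big(\beta|C(i)|^{-1}\sum_{j\in C(i)}h_{ij}\big)$. The loss is the average of $\ln\big(A_i(NE_i-1)\big)$.

(a) We have $A_i\ge1$. Also $A_i(NE_i-1)\ge1$, because some $j\in C(i)$ has $h_{ij}$ at most the average over $C(i)$. Hence $A_i(NE_i-1)\ge NE_i/2$, and
$$
\Delta\le\ln2+N^{-1}\sum_i\ln(1/E_i).
$$
Suppose $\{i:E_i\le e^{-B-s}\}$ has size $aN>0$. Applying the hypothesis to the uniform distribution on this set gives $a^2e^{-B}\le ae^{-B-s}$, so $a\le e^{-s}$. Integrating over $s\ge0$ bounds the average of $\ln(1/E_i)$ by $B+1$.

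(b) Here $A_i=1$, and the $E_i$ have average $E\le1$. By concavity, $\mathcal L\le\ln(NE-1)\le\ln((N-1)E)$. ∎

## C Proof for Theorem 3.2 and Corollary 3.3

### C.1 Main Proof

**Upper bound.** We partition the graphs into $e^{o(\sqrt\beta)}$ cells. On each cell, after removing a constant and a negligible error, the nuclear norm is at most about $p\sqrt L/2$.

Fix $\eta\in(0,1)$ and put $\delta=\beta^{-1/6}$. Constants in $O(\cdot)$ may depend on $L,D,p,\eta$ only. Applying Lemma B.1 to the kernel means of each layer gives
$$
\mathbf u_i=(-w_{i1}f_i^{(1)},\ldots,-w_{iL}f_i^{(L)},\tilde z_i),\qquad\sum_lw_{il}^2\|f_i^{(l)}\|^2+\|\tilde z_i\|^2=1,
$$
with $0\le w_{il}\le\sqrt2$. Take the common refinement of the $L$ partitions from Lemma C.1. Refine it further by a grid of mesh $\delta^2$ on the bounded vector $(w_{i1},\ldots,w_{iL},\tilde z_i)$. The number $M$ of cells satisfies $\ln M=O(\delta^{-2})$.

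Given $P$, let $P'$ be its conditional distribution on a cell of largest mass. Then $\mathcal E_P(\mathbf u)\ge M^{-2}\mathcal E_{P'}(\mathbf u)$. Fix an index $j$ in that cell. Throughout the cell,
$$
\mathbf u_i=\mathbf u^\circ+a_i+e_i,\qquad a_i=(-w_{j1}a_i^{(1)},\ldots,-w_{jL}a_i^{(L)},0),\qquad\|e_i\|=O(\delta^2).
$$
The $a_i$ lie in a space of dimension at most $LR$. Cauchy–Schwarz gives $\sum_lw_{jl}\|f_j^{(l)}\|\le\sqrt L$, so Lemma C.1 yields
$$
\|a\|_{*,P'}\le S:=\tfrac p2\sqrt L+\sqrt2L\big((1+p)\eta+A\delta\big).
$$
Also $\|\mathbf u_i-\mathbf u_{i'}\|^2\le(1+\eta)\|a_i-a_{i'}\|^2+O(\delta^4)$. By Lemma B.3,
$$
-\ln\mathcal E_P(\mathbf u)\le LR\,\Phi\Big(\frac{\sqrt{(1+\eta)\beta}\,S}{LR}\Big)+O(\delta^{-2}+\beta\delta^4).
$$
The last term is $O(\beta^{1/3})$.

Put $\alpha_\beta=(R/p)\sqrt{L/\beta}$ and $\lambda=2S\sqrt{1+\eta}/(p\sqrt L)\ge1$. Concavity gives $\Phi(\lambda\sigma)\le\lambda\Phi(\sigma)$, so the first term is at most $\lambda\Gamma(\alpha_\beta)p\sqrt{L\beta}$. Let $\beta\to\infty$ and then $\eta\to0$. Since $\Gamma\le\kappa$, we obtain
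$$
-\ln\mathcal E_P(\mathbf u)\le(\Gamma(\alpha_\beta)+o(1))\,p\sqrt{L\beta}, \tag{4}
$$
uniformly in $R$, $P$ and the embedding. Lemma B.4(a) gives the upper bound.

**Lower bound.** The quantities we need are continuous in the distances and invariant under a common rescaling. By Lemma C.2, applied to the points of all layers together, it suffices to work with Euclidean points and zero readout.

In each layer use $k+1$ references at the vertices $v_b$ of a regular simplex inscribed in the unit sphere of $\mathbb R^k$. Averaging over $b$, we have $\mathbb E_bv_b=0$ and $\mathbb E_bv_bv_b^\top=\mathbf I/k$. Let $\nu$ be the uniform distribution on the sphere conditioned on
$$
\max_b|\langle x,v_b\rangle|\le k^{-1/4}.
$$
By the spherical cap bound, this event fails with probability at most $2(k+1)e^{-\sqrt k/2}$, which is below $1/2$ for large $k$.

Put $F_x(b)=(1-\langle x,v_b\rangle)^{p/2}=2^{-p/2}\|x-v_b\|^p$, and use the norm $(\mathbb E_bF(b)^2)^{1/2}$. Taylor's theorem and the mean value theorem give, uniformly on the support of $\nu$,
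$$
\|F_x\|=1+O(1/k),\qquad\|F_x-F_{x'}\|=(1+o(1))\frac{p\,\|x-x'\|}{2\sqrt k}.
$$
Represent a graph by $X=(x_1,\ldots,x_L)\sim\nu^{\otimes L}$. Its normalized embedding differs from $-L^{-1/2}(F_{x_l})_l$ by $O(1/k)$. With $t_l=\langle x_l,x_l'\rangle$, it follows that, uniformly,
$$
h(X,X')=\frac{p^2}{4kL}\sum_{l=1}^L(1-t_l)+o(1/k). \tag{5}
$$

The inner product of two independent uniform unit vectors has density at most $\sqrt k\,e^{-(k-3)I(t)}$ on $(-1,1)$. So for independent $X,X'$, the $t_l$ are independent with densities at most $4\sqrt k\,e^{-(k-3)I(t)}$. Allowing negative $t$ does not change the minimum defining $\varphi$. Hence
$$
\mathbb E\,e^{-\beta h(X,X')}\le e^{o(\beta/k)}\Big(8\sqrt k\,e^{-(k-3)\varphi(\sigma_k)}\Big)^L,\qquad\sigma_k^2=\frac{p^2\beta}{4Lk(k-3)}. \tag{6}
$$

Choose $k+1=\min\{R,\lfloor\alpha_*p\sqrt{\beta/L}\rfloor\}$, and put $\bar\alpha=\min\{\alpha,\alpha_*\}$. Then $k\sim\bar\alpha p\sqrt{\beta/L}$ and $\sigma_k\to1/(2\bar\alpha)$. The right side of (6) is therefore
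$$
\exp\big(-(\Gamma(\alpha)-o(1))p\sqrt{L\beta}\big).
$$
For $K$ independent draws of $X$, the expected uniform energy is at most this quantity plus $1/K$. Some outcome does at least as well. When $\ln K\ge\Gamma(\alpha)p\sqrt{L\beta}$, Lemma B.4(b) completes the proof of Theorem 3.2. ∎

**Proof of Corollary 3.3.** Suppose $K$ embeddings have $h_{ij}\ge h>0$ for all $i\ne j$. Take $\beta=(\ln K)/h$, which tends to infinity because $h\le2$. The uniform energy is at most $2/K$. By (4),
$$
\ln(K/2)\le(\kappa+o(1))p\sqrt{L(\ln K)/h},
$$
which is the upper bound.

For the lower bound, call a pair $X,X'$ *bad* if $L^{-1}\sum_lt_l\ge t_*$. By the density bound and the convexity of $I$, a pair is bad with probability at most $(8\sqrt k)^Le^{-(k-3)LI(t_*)}$. This is at most $1/(2K)$ for some
$$
k=(1+o(1))\frac{\ln K}{L\,I(t_*)}.
$$
Among $2K$ independent draws, the expected number of bad pairs is at most $K$. For some outcome, deleting one point from each bad pair leaves at least $K$ points. By (5), their separation is at least
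$$
\frac{p^2(1-t_*)-o(1)}{4k}=\Big(\frac{\kappa^2}4-o(1)\Big)\frac{p^2L}{\ln K}.\qquad∎
$$

### C.2 Supporting Lemmas and Their Proofs

We use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (see Ledoux and Talagrand, 1991, Section 3.3). It states that for every seminorm $|\cdot|$ on $\mathbb R^n$, the Euclidean unit ball can be covered by at most $\exp(c(\mathbb E|G|)^2/\delta^2)$ closed $|\cdot|$-balls of radius $\delta$. Here $G$ is a standard Gaussian vector and $c$ is an absolute constant.

**Lemma C.1 (Localization).** *For $p>0$ and $\eta\in(0,1)$ there is $A=A(p,\eta)$ with the following property. Let the $f_i$ be as in Lemma B.1, and let $\delta\in(0,1)$. The indices can be partitioned into at most $e^{A/\delta^2}$ cells such that, on each cell,*
$$
f_i=f^\circ+a_i+e_i,\qquad\|e_i\|\le A\delta^2,\qquad\|a\|_{*,P}\le\tfrac p2\|f_j\|+(1+p)\eta+A\delta.
$$
*The last inequality holds for every $P$ supported on the cell and every index $j$ in it.*

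*Proof.* We drop the hats, and constants in $O(\cdot)$ depend only on $p,\eta$.

*Step 1: smoothing.* The binomial series $(1-z)^{p/2}=\sum_nc_nz^n$ has $\sum_n|c_n|<\infty$. Choose $\theta\in(0,1)$ with $\sum_n|c_n|(1-\theta^n)\le\eta$, and put
$$
q(z)=(1-\theta z)^{p/2},\qquad\rho(z)=(1-z)^{p/2}-q(z)=\sum_nc_n(1-\theta^n)z^n.
$$
On $[-1,1]$ we have $|\rho|\le\eta$ and $q',q''=O(1)$. Since $\theta(1-z)\le1-\theta z$, we also have
$$
(1-z)|q'(z)|\le\tfrac p2q(z). \tag{7}
$$
Applying (3) to each power $\langle x,v\rangle^n=\langle x^{\otimes n},v^{\otimes n}\rangle$ shows that the vectors $(\sqrt{\pi_b}\,\rho(\langle x_i,v_b\rangle))_b$ have nuclear norm at most $\eta$ under every $P$.

*Step 2: the cells.* The seminorm $|x|_\pi=(\sum_b\pi_b\langle x,v_b\rangle^4)^{1/4}$ satisfies $\mathbb E|G|_\pi\le3^{1/4}$. By the dual Sudakov inequality, the unit ball is a union of $e^{O(\delta^{-2})}$ nonempty compact convex sets of $|\cdot|_\pi$-diameter at most $2\delta$. Assign each $x_i$ to one of these sets containing it.

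Fix such a set $Q$. Let $x^\circ=r\mathbf n$ be its point of least Euclidean norm, where $0\le r\le1$ and $\|\mathbf n\|=1$. Convexity gives $\langle x-x^\circ,x^\circ\rangle\ge0$ for $x\in Q$. Hence
$$
\|x-x^\circ\|^2\le1-r^2,\qquad|x-x^\circ|_\pi\le2\delta. \tag{8}
$$
Subdivide the points assigned to $Q$ so that $\langle x,\mathbf n\rangle$ varies by at most $\delta^2$ in each part. These parts are the cells, and there are $e^{O(\delta^{-2})}$ of them in total.

*Step 3: linearization.* Write $v_b=\tau_b\mathbf n+v_b^\perp$ with $v_b^\perp\perp\mathbf n$. Taylor's theorem gives
$$
q(\langle x,v_b\rangle)=q(r\tau_b)+q'(r\tau_b)\tau_b\langle x-x^\circ,\mathbf n\rangle+q'(r\tau_b)\langle x-x^\circ,v_b^\perp\rangle+O(\langle x-x^\circ,v_b\rangle^2).
$$
Multiply by $\sqrt{\pi_b}$ and regard the four terms as vectors indexed by $b$. On a cell, the first is constant and the second is constant up to $O(\delta^2)$. The fourth has norm $O(|x-x^\circ|_\pi^2)=O(\delta^2)$. These three terms define $f^\circ$ and $e_i$. Let $a_i$ be the third term plus the $\rho$-term from Step 1.

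Since $(1-r^2)(1-\tau^2)\le(1-r\tau)^2$, inequalities (3), (8) and (7) bound the squared nuclear norm of the third term by
$$
(1-r^2)\sum_b\pi_b(1-\tau_b^2)q'(r\tau_b)^2\le\sum_b\pi_b(1-r\tau_b)^2q'(r\tau_b)^2\le\frac{p^2}4\sum_b\pi_bq(r\tau_b)^2.
$$
For any $j$ in the cell, (8) and the bounds on $q'$ and $\rho$ give
$$
\Big(\sum_b\pi_bq(r\tau_b)^2\Big)^{1/2}\le\|f_j\|+\eta+O(\delta).
$$
Adding $\eta$ for the $\rho$-term proves the lemma. ∎

**Lemma C.2 (Realization).** *Fix a Gaussian kernel on $\mathbb R$ and a finite set in $\mathbb R^k$. After one common rescaling, the pairwise distances of the set can be approximated arbitrarily well by MMDs between mean-zero empirical distributions on $\mathbb R$, all with the same number of points.*

*Proof.* The Gaussian kernel is strictly positive definite. So the kernel means of the uniform distributions on $\{-j,j\}$, for $j=1,\ldots,k+1$, are linearly independent. Their convex hull is a nondegenerate $k$-simplex and contains a scaled isometric copy of the set. Approximate the mixture weights by rationals with a common denominator, and repeat the points accordingly. ∎

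## D Proof for Theorem 3.4

### D.1 Main Proof

**Upper bound.** Fix $P$ and $\eta\in(0,1)$, and discard indices of zero mass. Write
$$
\mathbf u_i=(-\omega_{i1}y_i^{(1)},\ldots,-\omega_{iL}y_i^{(L)},\tilde z_i),
$$
where the $y_i^{(l)}$ are the normalized distance vectors and $(\omega_i,\tilde z_i)$ is a unit vector. Take the common refinement of the partitions from Lemma D.1. Refine it further so that $(\omega_i,\tilde z_i)$ varies by at most $\eta$ in norm on each cell. The number $M$ of cells is bounded in terms of $\eta,L,D$.

Define $\tilde{\mathbf u}_i$ by replacing $y_i^{(l)}$ with $\tilde y_i^{(l)}$, and $(\omega_i,\tilde z_i)$ with its value at one index of the cell. The root mean square error is at most $\varepsilon=\eta+3\eta\sqrt L$.

If $Y\in[m,3m]$, then $(Y-m)(3m-Y)\ge0$. This gives Kantorovich's inequality
$$
\mathbb EY^2\le4m\,\mathbb EY-3m^2\le\tfrac43(\mathbb EY)^2,
$$
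that is, $\operatorname{Var}Y\le\frac14\mathbb EY^2$. Up to sign, it applies to each coordinate of $\tilde{\mathbf u}$ on each cell. Let $V_c$ be the total variance of $\mathbf u$ conditional on cell $c$. By the triangle inequality in $L_2(P)$,
$$
\Big(\sum_cP(c)V_c\Big)^{1/2}\le\frac{1+\varepsilon}2+\varepsilon .
$$
The mean of $h_{ij}$ for independent $i,j$ in cell $c$ is $V_c$. Applying Jensen's inequality twice gives
$$
\mathcal E_P(\mathbf u)\ge\sum_cP(c)^2e^{-\beta V_c}\ge\frac1M\exp\Big(-\frac\beta4(1+3\varepsilon)^2\Big).
$$
Apply Lemma B.4(a), let $\beta\to\infty$, and then let $\eta\to0$.

**Lower bounds.** It suffices to construct one layer, since repeating it leaves all cosines unchanged. Let $K=\lceil e^\beta\rceil$ and $R=\lceil\beta^2\rceil$. Put $w=3$ for the $\ell_1$ ground cost and $w=\sqrt3$ for the Euclidean ground cost.

Start with the complete bipartite graph on $K$ class vertices and $R$ reference vertices. Mark each edge independently with probability $1/(1+w)$, and replace each marked edge by a path of length three. The resulting auxiliary graph is still bipartite, with the original vertices on their original sides. So the distance from a class vertex to a reference vertex is $3$ if their edge was marked, and $1$ otherwise.

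Let $E$ be its edge set and fix a vertex $o$. For a vertex $x$, let $S_x$ be the family of edge sets whose set of odd-degree vertices is $\{x\}\triangle\{o\}$. Identify edge sets with points of $\{\pm\frac12\}^E$, and let $\mu_x$ be uniform on $S_x$. Every edge lies on a cycle, and flipping a cycle preserves $S_x$. Hence $\mu_x$ has mean zero.

For $x\ne x'$, the symmetric difference of a member of $S_x$ and a member of $S_{x'}$ has odd degree exactly at $x$ and $x'$. It therefore contains a path between them. Conversely, flipping a fixed shortest path is a bijection from $S_x$ to $S_{x'}$. Thus $W_1(\mu_x,\mu_{x'})$ equals the graph distance for the $\ell_1$ cost, and its square root for the Euclidean cost.

Use these distributions as node embeddings and references. The $K\times R$ distance matrix has independent entries $Y\in\{1,w\}$, with $\mathbb EY=2w/(1+w)$ and $\mathbb EY^2=w$. By Hoeffding's inequality, all row inner products and squared row norms, divided by $R$, are within $\beta^{-1/4}$ of their means, except with probability at most $2K^2e^{-c\beta^{3/2}}=o(1)$. For such an outcome and all $i\ne j$,
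$$
h_{ij}=1-\frac{(\mathbb EY)^2}{\mathbb EY^2}+o(1)=\Big(\frac{w-1}{w+1}\Big)^2+o(1).
$$
This constant is $1/4$ for $w=3$ and $7-4\sqrt3$ for $w=\sqrt3$. The uniform energy is at most $1/K+\max_{i\ne j}e^{-\beta h_{ij}}$, so Lemma B.4(b) gives both bounds. ∎

### D.2 Supporting Lemma and Its Proof

**Lemma D.1 (Factor-three partition).** *For $\eta\in(0,1)$ there is $M(\eta)$ with the following property. Let $x_i,v_b$ be finitely many points of a metric space, and let $P$ give every index $i$ positive mass. Put $f_i(b)=d(x_i,v_b)$ and $y_i=f_i/\|f_i\|$, taking the positive constant unit vector if $f_i=0$. Then there are a partition into at most $M(\eta)$ cells and vectors $\tilde y_i$ such that*
$$
\sum_iP_i\|y_i-\tilde y_i\|^2\le9\eta^2,
$$
*and on each cell every coordinate of $\tilde y_i$ stays in an interval of the form $[m,3m]$ with $m\ge0$.*

*Proof.* Normalize the Euclidean norm so that $\|\mathbf 1\|=1$, which does not affect the claim. Let $n_i=\|f_i\|$, and let $o$ minimize $n_i$. If $n_o=0$, all references coincide, all $y_i=\mathbf 1$, and one cell suffices. Otherwise rescale the metric so that $n_o=1$.

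*Far points.* The triangle inequality gives $\|f_i-d(x_i,x_o)\mathbf 1\|\le1$, and hence $\|y_i-\mathbf 1\|\le2/n_i$. Put all indices with $n_i>1/\eta$ into one cell, with $\tilde y_i=\mathbf 1$. Their errors are at most $2\eta$.

*Near points.* Let $T=\lceil\eta^{-4}\rceil$. Draw $i,j_1,\ldots,j_T$ independently from $P$ conditioned on the remaining indices, which include $o$. Put $a(b)=\min_tf_{j_t}(b)$. Then
$$
(a(b)-f_i(b))_+^2\le f_{j_1}(b)^2\,\mathbf 1\{f_i(b)<f_{j_t}(b)\text{ for all }t\ge2\}.
$$
The event is independent of $j_1$, and has probability at most $1/T$ by symmetry. So $\mathbb E\|(a-f_i)_+\|^2\le\eta^{-2}/T\le\eta^2$. Fix $j_1,\ldots,j_T$ for which the average over $i$ is at most $\eta^2$.

For near indices, the vector $(n_i,d(x_i,x_{j_1}),\ldots,d(x_i,x_{j_T}))$ lies in $[0,2/\eta]^{T+1}$. Partition them by a grid of mesh $\eta$ on this vector.

Fix a cell and an index $j$ in it. Let $t(b)$ attain the minimum defining $a(b)$, and put
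$$
c(b)=d(x_j,x_{j_{t(b)}}),\qquad m(b)=\max\{a(b),\,c(b)-a(b)\}.
$$
For $i$ in the cell, the triangle inequality gives $|f_i(b)-c(b)|\le a(b)+\eta$. Moreover, $c(b)+a(b)\le3m(b)$. Clipping $f_i(b)$ to $[m(b),3m(b)]$ therefore changes it by at most $\eta+(a(b)-f_i(b))_+$.

Let $\tilde y_i$ be the clipped vector divided by $n_j$. Since $n_j\ge1$ and $|n_i-n_j|\le\eta$,
$$
\|y_i-\tilde y_i\|\le2\eta+\|(a-f_i)_+\|.
$$
The root mean square of the right side over the near indices is at most $3\eta$. ∎
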